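# A Short Proof of the Optimal Regret Bounds for Heavy-Tailed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear bandit with $N$ actions in the $d$-dimensional unit ball, whose rewards have centered $p$-th moments at most one, where $p\in(1,2]$. Put $q=p/(p-1)$. Anonymous (2026) showed that, for polynomially many actions, the minimax regret on the hardest action set has order $\min\{T,\sqrt d\,[\log(1+N/d^{q/2})]^{1/q}T^{1/p}\}$. We give a short, elementary proof of the full theorem. The lower bound uses two-point rewards and one binomial sum over reward histories, with no coupling or information inequality. The upper bound samples from Bose–Einstein weights and uses a potential argument like the one for exponential weights. It needs no exploration design and treats all $N$ at once. The constants are explicit and independent of $p$.

## 1 Introduction

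In a multi-armed bandit, pulling one arm says nothing about the others. In a linear bandit, one unknown parameter determines every mean, so observations can be shared among actions (Lattimore & Szepesvári, 2020). Heavy tails make this sharing more expensive, and one would like to know how many actions it takes before sharing pays off.

The model is as follows. The learner knows a set $\mathcal A=\{a_1,\dots,a_N\}$ in the Euclidean unit ball $B_2^d$. An instance $\nu$ specifies $\theta\in B_2^d$ and reward laws $P_1,\dots,P_N$, restricted only by

$$\mu_i:=\mathbb E_{P_i}Y=a_i^\top\theta,\qquad \mathbb E_{P_i}|Y-\mu_i|^p\le1,\qquad 1<p\le2. \tag{1.1}$$

A policy $\pi$ that plays $I_1,\dots,I_T$ has regret $R_T(\pi,\nu)=\mathbb E\sum_{t\le T}(\mu^\star-\mu_{I_t})$, where $\mu^\star=\max_i\mu_i$.

Write $q=p/(p-1)$. Anonymous (2026) proved that for $N\le d^B$, with $B$ fixed and $d$ large, the minimax regret on the hardest action set has order $\min\{T,FT^{1/p}\}$, where

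$$F=F(d,N)=\sqrt d\,\Big[\log\Big(1+\frac{N}{d^{q/2}}\Big)\Big]^{1/q}. \tag{1.2}$$

The rate is a single formula, but each half of their proof splits into two cases near $N=d^{q/2}$. For small $N$, their lower bound uses Pinsker's inequality. For large $N$, it couples the bandit to an auxiliary experiment and applies a Fano inequality for random lists. Their algorithm also has two branches, the second of which balances a Tsallis exponent, a clipping level and an exploration design. This suggests a question:

> *Can each bound be obtained from one elementary argument that covers the whole range of $N$?*

We show that it can. Our contributions are the following.

- **A counting proof of the lower bound.** Until the optimal action first pays, the learner sees a binary string with very few nonzero entries. Summing a simple bound on the probabilities of these strings limits how often any policy plays the optimum.
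- **A potential proof of the upper bound.** Bose–Einstein weights with parameter $K=\min\{N,d^{q/2}\}$ have initial potential of order $F^q$. They also tolerate reward estimates of just the size that the moment bounds require. The resulting explicit policy has regret at most $70\min\{T,FT^{1/p}\}$.

**Organization.** Section 2 discusses earlier work and what we take from it. Section 3 states the theorem and compares the two proofs. Sections 4 and 5 prove the lower and upper bounds in full.

## 2 Related Work

Bubeck et al. (2013) studied multi-armed bandits under a $p$-th moment bound, and Wei & Srivastava (2020) obtained the optimal rate $N^{1/q}T^{1/p}$. Linear versions were studied by Medina & Yang (2016), Shao et al. (2018) and Xue et al. (2020). For $N$ actions, Tajdini et al. (2025) proved the upper bound $\widetilde O(\sqrt d(\log N)^{1/q}T^{1/p})$ and the lower bound $\Omega((d\log N/\log d)^{1/q}T^{1/p})$. Zhao et al. (2025) removed the extra logarithms from the upper bound, using follow-the-regularized-leader (FTRL) with clipped estimates and a bonus. We use their clipping-and-bonus device. We also use scaled Bernoulli rewards, which have been standard in these lower bounds since Bubeck et al. (2013).

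The closest work is Anonymous (2026), which contains the theorem and the only earlier proof we know. We keep three of its ideas:

- aligning the parameter with one vector of the polynomial code of DeVore (2007);
- making informative rewards much rarer at suboptimal actions than at the optimum, and counting the two kinds separately;
- choosing, for each action, the better of a direct and a linear estimate.

We invoke none of its results.

The tools we substitute also have precedents. Bounding the chance of a correct guess by summing the largest likelihood of each outcome is the principle behind maximal leakage (Issa et al., 2020). Our weights are implicitly normalized in the sense of Audibert & Bubeck (2009), and their formula and potential are the classical ones for an ideal Bose gas. The associated regularizer interpolates between the Shannon entropy and the log-barrier, which Bubeck et al. (2018) combined differently, by adding them. Earlier regret bounds with a factor of the form $\log(N/K)$ were obtained by tuning a Tsallis exponent (Eldowa et al., 2023; Ito, 2024).

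## 3 Main Result

### 3.1 Setting and Notation

A policy may depend on $\mathcal A$, $p$ and $T$, and may use an independent random seed. Given the past and $I_t=i$, the reward $Y_t$ has law $P_i$. Define

$$\mathfrak R_T(\mathcal A)=\inf_\pi\sup_\nu R_T(\pi,\nu),\qquad \mathfrak R_T(d,N,p)=\sup_{\mathcal A\subset B_2^d,\ |\mathcal A|=N}\mathfrak R_T(\mathcal A),$$

where $\nu$ ranges over the instances satisfying (1.1). Logarithms are natural and $[N]=\{1,\dots,N\}$. We often use $q\ge2$ and $q(p-1)=p$.

### 3.2 The Minimax Rate

**Theorem 3.1** (Theorem 3.1 of Anonymous (2026), with explicit constants). *Let $1<p\le2$, $B>0$ and $b=\lceil2B\rceil$. For all integers $d\ge4^{b+1}$, $2\le N\le d^B$ and $T\ge1$,*

$$\frac1{96b}\min\{T,FT^{1/p}\}\ \le\ \mathfrak R_T(d,N,p)\ \le\ 70\min\{T,FT^{1/p}\}. \tag{3.1}$$

*The lower bound holds on a set of exactly $N$ unit vectors that depends on neither the horizon nor the policy. The upper bound holds on every finite $\mathcal A\subset B_2^d$, with no restriction on $d$ or $N$.*

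The lower bound is completed in Section 4.4, and the upper bound is Theorem 5.1.

### 3.3 Comparison with the Previous Proof

Table 1 lists the steps that change. Beyond calculus, linear algebra and the inequalities of Jensen and Minkowski, we need only finite fields of order $2^n$ and the bound on the number of roots of a polynomial.

*Table 1: The two proofs of Theorem 3.1.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Hard rewards | Five-point laws with gates and tilted signs | Two-point laws |
| Adaptivity | Auxiliary and baseline experiments, coupling, KL chain rule | One binomial sum |
| Error probability | List Fano or Pinsker, depending on $N$ | One chain of scalar inequalities |
| Weights | Tsallis FTRL with two branches | One formula |
| Moment cost | Interpolation matched to the Tsallis exponent | Jensen's inequality |
| Size of the bonus | G-optimal exploration and a second interpolation | A cap in its definition |
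| Regret analysis | Bregman stability lemma, FTRL identity, integrability induction | One potential with bounded increments |

The earlier proof has an intermediate result that allows negative inner products and gives hard laws with a common support. Theorem 3.1 needs neither feature, and we drop both.

## 4 Lower Bound: Counting Histories without a Hit

In our instances, one nonzero reward from the optimal action reveals that action. We give this information away, so only the rounds up to the first such reward need analysis.

### 4.1 A Lower Bound for Nearly Orthogonal Actions

**Theorem 4.1.** *Let $N\ge2$ and $0<\kappa\le1/2$, and put $H=\kappa^{-q}$. Suppose that $\mathcal A$ consists of unit vectors $a_1,\dots,a_N$ with $0\le a_i^\top a_j\le\kappa$ for $i\ne j$. Then, for all $T\ge1$,*

$$\mathfrak R_T(\mathcal A)\ge\frac1{48}\min\Big\{T,\ \big[H\log(1+N/H)\big]^{1/q}T^{1/p}\Big\}. \tag{4.1}$$

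### 4.2 A Hard Family with Two-Point Rewards

Fix $\rho\in(0,1]$ and let $r=(\kappa\rho)^q$. For $u\in[N]$, the instance $\nu_u$ has parameter $\theta=\rho a_u/2$ and the following rewards.

- Action $u$ pays $\frac12\rho^{1-q}$ with probability $\rho^q=Hr$, and zero otherwise. We call this nonzero payment a *hit*.
- Action $i\ne u$ pays the larger amount $y=\frac12(\kappa\rho)^{1-q}$ with probability $r\,a_i^\top a_u/\kappa\le r$, and zero otherwise.

In both cases the mean of action $i$ is $\frac\rho2a_i^\top a_u=a_i^\top\theta$. Each action pays $\frac12c^{1-q}$ with probability at most $c^q$, for some $c\in\{\rho,\kappa\rho\}$. Hence $\mathbb E|Y|^p\le2^{-p}c^{\,p+q-pq}=2^{-p}$, and $\|Y-\mathbb EY\|_p\le2\|Y\|_p\le1$. So $\nu_u$ satisfies (1.1).

Every action other than $u$ has gap at least $\frac\rho2(1-\kappa)\ge\rho/4$. We write $\mathbb P_u$ for probability under $\nu_u$.

### 4.3 The Counting Lemma and Proof of Theorem 4.1

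**Lemma 4.2** (Counting histories). *For every policy and every $t\le T$,*

$$\sum_{u=1}^N\mathbb P_u(I_t=u)\le e^{rT}(1+HrT).$$

*Proof.* By conditioning on the seed, we may assume that the policy is deterministic. Let $E_{t,u}$ be the event that $I_t=u$ and no hit occurs before round $t$.

Without a hit, the first $t-1$ rewards form a string $h\in\{0,y\}^{t-1}$, and this string determines the action $I_t(h)$. Let $|h|$ be its number of nonzero entries. In every instance, every action pays $y$ with probability at most $r$, so $\mathbb P_u(h)\le r^{|h|}$ for all $u$. Therefore

$$\sum_u\mathbb P_u(E_{t,u})=\sum_h\mathbb P_{I_t(h)}(h)\le\sum_hr^{|h|}=(1+r)^{t-1}\le e^{rT}. \tag{4.2}$$

Under $\nu_u$, the first hit occurs in round $s$ with probability $Hr\,\mathbb P_u(E_{s,u})$. If $I_t=u$, then either $E_{t,u}$ holds or there was an earlier hit. Thus

$$\mathbb P_u(I_t=u)\le\mathbb P_u(E_{t,u})+Hr\sum_{s<t}\mathbb P_u(E_{s,u}).$$

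Sum over $u$ and apply (4.2) to each round. □

*Proof of Theorem 4.1.* Choose

$$\rho=\min\Big\{1,\ \Big[\frac{H\log(1+N/H)}{8T}\Big]^{1/q}\Big\}.$$

Then $x:=rT\le\frac18\log(1+N/H)$, so $e^{2x}\le(1+N/H)^{1/4}\le1+N/(4H)$. Since $H\ge1$ and $N\ge2$,

$$e^x(1+Hx)\le1+H\big(e^x(1+x)-1\big)\le1+H(e^{2x}-1)\le1+\frac N4\le\frac{3N}4.$$

By Lemma 4.2 and the bound on the gaps, every policy satisfies

$$\frac1N\sum_uR_T(\pi,\nu_u)\ge\frac\rho4\sum_{t=1}^T\Big(1-\frac1N\sum_u\mathbb P_u(I_t=u)\Big)\ge\frac{\rho T}{16}.$$

Some $\nu_u$ has regret at least this average. Substituting $\rho$ and using $8^{1/q}<3$ gives (4.1). □

### 4.4 The Action Set

We use the construction of DeVore (2007). Take $b$, $d$ and $N$ as in Theorem 3.1, and let $k$ be a power of two with $\sqrt d/2<k\le\sqrt d$. For each polynomial $f$ of degree at most $b$ over $\mathbb F_k$, let $a_f$ be $k^{-1/2}$ times the indicator of the graph of $f$ in $\mathbb F_k^2$. This is a unit vector in $\mathbb R^{k^2}\subseteq\mathbb R^d$.

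Two distinct polynomials agree at no more than $b$ points. Since $\sqrt d\ge2^{b+1}\ge4b$, it follows that

$$0\le a_f^\top a_g\le\frac bk\le\kappa:=\frac{2b}{\sqrt d}\le\frac12\qquad(f\ne g).$$

In particular, the vectors are distinct. Their number is $k^{b+1}>d^{(b+1)/2}/2^{b+1}\ge d^{b/2}\ge N$. Let $\mathcal A$ consist of any $N$ of them, chosen without reference to $T$ or the policy.

Here $H^{1/q}=\sqrt d/(2b)$ and $H\le d^{q/2}$, so $[H\log(1+N/H)]^{1/q}\ge F/(2b)$. Theorem 4.1 now gives the lower bound in (3.1). □

## 5 A Matching Upper Bound via Bose–Einstein Weights

**Theorem 5.1.** *For every $d\ge1$, every set of $N$ actions in $B_2^d$, every $T\ge1$ and every instance satisfying (1.1), Algorithm 1 has regret at most $70\min\{T,FT^{1/p}\}$.*

Throughout this section,

$$K=\min\{N,d^{q/2}\}\ge1.$$

Besides linearity of the means, we use only two consequences of (1.1): $|\mu_i|\le1$ and, by Minkowski's inequality, $\mathbb E_{P_i}|Y|^p\le2^p$.

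### 5.1 The Estimates and Their Cost

Let $w$ be a probability vector with positive entries. Draw $I\sim w$ and observe $Y\sim P_I$. Put $Q=\sum_jw_ja_ja_j^\top$ and $\ell_i=a_i^\top Q^\dagger a_i$, where $Q^\dagger$ is the pseudoinverse. The direct and linear estimates of $\mu_i$ are

$$\frac{\mathbf 1\{I=i\}}{w_i}\,Y\qquad\text{and}\qquad(a_i^\top Q^\dagger a_I)\,Y.$$

The first has mean $\mu_i$ and $p$-th absolute moment at most $2^pw_i^{1-p}$. The second has mean $a_i^\top Q^\dagger Q\theta=\mu_i$, because $a_i$ lies in the range of $Q$. Since $\mathbb E(a_i^\top Q^\dagger a_I)^2=\ell_i$ and $p\le2$, Jensen's inequality bounds its $p$-th absolute moment by $2^p\ell_i^{p/2}$.

Following Anonymous (2026), let $X_i$ be the estimate with the smaller bound, taking the direct one in a tie. This choice depends only on $w$, so

$$\mathbb EX_i=\mu_i,\qquad\mathbb E|X_i|^p\le2^pm_i,\qquad m_i:=\min\{w_i^{1-p},\ \ell_i^{p/2}\}. \tag{5.1}$$

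**Lemma 5.2** (Total moment cost). *For every such $w$,*

$$\sum_iw_im_i\,(w_i+1/K)^{p-1}\le2.$$

*Proof.* We have $\sum_iw_i(1/w_i)=N$ and $\sum_iw_i\ell_i=\operatorname{tr}(Q^\dagger Q)\le d$. Jensen's inequality for the concave powers $p-1$ and $p/2$ gives

$$\sum_iw_im_i\le\min\{N^{p-1},d^{p/2}\}=K^{p-1}.$$

Also $\sum_iw_i^pm_i\le\sum_iw_i=1$. The claim follows from $(w_i+1/K)^{p-1}\le w_i^{p-1}+K^{1-p}$. □

### 5.2 The Algorithm

Lemma 5.2 suggests clipping $X_i$ at a level proportional to $1/(w_i+1/K)$. We therefore need weights that are stable under updates of that size. Given cumulative scores $G_{t,i}$, define

$$\Phi_t(\lambda)=K\lambda-\sum_{i=1}^N\log\big(1-e^{\eta G_{t,i}-\lambda}\big),\qquad\lambda>\eta\max_iG_{t,i}. \tag{5.2}$$

The derivative $K-\sum_i(e^{\lambda-\eta G_{t,i}}-1)^{-1}$ increases strictly from $-\infty$ to $K$. Hence $\Phi_t$ has a unique minimizer $\lambda_t$, and the *Bose–Einstein weights*

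$$w_{t,i}=\frac1K\cdot\frac1{e^{\lambda_t-\eta G_{t,i}}-1} \tag{5.3}$$

are positive and sum to one. Without the $-1$ in the denominator, they would be exponential weights. We write $\operatorname{clip}(x,s)$ for the point of $[-s,s]$ nearest to $x$.

> **Algorithm 1** (Bose–Einstein weights with a capped bonus)
>
> Set $\tau=2(T/F^q)^{1/p}$, $\eta=1/(9K\tau)$ and $G_{1,i}=0$. For $t=1,\dots,T$:
>
> 1. Compute $w_t$ by (5.3), play $I_t\sim w_t$, and observe $Y_t$.
> 2. For each $i$, form $X_{t,i}$ and $m_{t,i}$ as in Section 5.1 with $w=w_t$, and put
> $$s_{t,i}=\frac{\tau}{w_{t,i}+1/K},\qquad\beta_{t,i}=2^pm_{t,i}\,s_{t,i}^{1-p}.$$
> 3. Set $G_{t+1,i}=G_{t,i}+z_{t,i}$, where
> $$z_{t,i}=\operatorname{clip}(X_{t,i},s_{t,i})+\min\{\beta_{t,i},\,2s_{t,i}\}.$$

Capping the bonus at $2s_{t,i}$ ensures $|z_{t,i}|\le3s_{t,i}\le3K\tau$, however small the weights become. This is why no forced exploration is needed.

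### 5.3 Proof of Theorem 5.1

**Lemma 5.3** (Potential bound). *On every sample path and for every action $j$,*

$$\sum_{t=1}^Tz_{t,j}\le27\tau F^q+\sum_{t=1}^T\sum_{i=1}^Nw_{t,i}\Big(z_{t,i}+\frac{z_{t,i}^2}{3s_{t,i}}\Big).$$

*Proof.* We track $\min\Phi_t$. At the start, taking $\lambda=\log(1+N/K)$ gives

$$\min\Phi_1\le K\log(1+N/K)+N\log(1+K/N)\le3K\log(1+N/K)\le3F^q.$$

The second step uses $N\log(1+K/N)\le K$ and $\log(1+N/K)\ge\log2>1/2$. The third holds because $x\mapsto x\log(1+N/x)$ is increasing and $K\le d^{q/2}$. At the end, $\min\Phi_{T+1}\ge K\eta\,G_{T+1,j}$, because the logarithms in (5.2) are negative.

For round $t$, write $n_i=Kw_{t,i}$, $x_i=\eta z_{t,i}$ and $\delta_i=n_i(e^{x_i}-1)$. By (5.3),

$$1-e^{\eta G_{t+1,i}-\lambda_t}=\big(1-e^{\eta G_{t,i}-\lambda_t}\big)(1-\delta_i). \tag{5.4}$$

The definitions give $(1+n_i)\eta=1/(9s_{t,i})$, so $(1+n_i)|x_i|\le1/3$. Then $|e^{x_i}-1-x_i|\le x_i^2$, and hence $|\delta_i|\le\frac43n_i|x_i|<\frac12$. In particular, (5.4) shows that $\lambda_t$ lies in the domain of $\Phi_{t+1}$. Moreover,

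$$-\log(1-\delta_i)\le\delta_i+\delta_i^2\le n_ix_i+2n_i(1+n_i)x_i^2\le K\eta\,w_{t,i}\Big(z_{t,i}+\frac{z_{t,i}^2}{3s_{t,i}}\Big).$$

By (5.4) again,

$$\min\Phi_{t+1}-\min\Phi_t\le\Phi_{t+1}(\lambda_t)-\Phi_t(\lambda_t)=-\sum_i\log(1-\delta_i).$$

Sum over $t$ and divide by $K\eta=1/(9\tau)$. □

*Proof of Theorem 5.1.* If $T<F^q$, the minimum in the theorem equals $T$, and every policy has regret at most $2T$. So assume $T\ge F^q$. Then the minimum equals $FT^{1/p}$. Also $\tau\ge2$, and hence every $s_{t,i}\ge1$.

Fix a round and an action $i$, condition on the past, and drop the subscripts. Write $\bar X=\operatorname{clip}(X,s)$. Pointwise, $|X-\bar X|\le|X|^ps^{1-p}$ and $\bar X^2\le|X|^ps^{2-p}$. By (5.1),

$$|\mathbb E\bar X-\mu_i|\le\beta,\qquad\mathbb E\bar X^2\le\beta s.$$

We also have $|\mathbb E\bar X-\mu_i|\le s+1\le2s$. So the capped bonus $\min\{\beta,2s\}$ still covers the bias, and its square is at most $2\beta s$. Consequently,

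$$\mu_i\le\mathbb Ez\le\mu_i+2\beta,\qquad\mathbb Ez^2\le2\beta s+4\beta s=6\beta s. \tag{5.5}$$

Take expectations in Lemma 5.3 with $j$ an optimal action, and apply (5.5) on both sides:

$$T\mu^\star\le27\tau F^q+\mathbb E\sum_{t,i}w_{t,i}\,(\mu_i+4\beta_{t,i}).$$

Here $\mathbb E\sum_iw_{t,i}\mu_i=\mathbb E\mu_{I_t}$, and Lemma 5.2 gives $\sum_iw_{t,i}\beta_{t,i}\le2^{p+1}\tau^{1-p}$. Therefore

$$R_T\le27\tau F^q+2^{p+3}\tau^{1-p}T=54FT^{1/p}+16FT^{1/p}=70FT^{1/p}.$$

This proves Theorem 5.1 and completes the proof of Theorem 3.1. □

**Remark 5.4** (Oblivious adversaries). Stationarity plays no role in this argument. Suppose that the reward laws vary with $t$ but are fixed before play, with linear means in $[-1,1]$ and raw $p$-th moments at most a known $M$. Replace the number $2$ in the definitions of $\tau$ and $\beta_{t,i}$ by $\sigma=\max\{2,M^{1/p}\}$. The same lines bound the regret against any fixed action by $35\sigma\min\{T,FT^{1/p}\}$. This recovers the adversarial guarantee of Anonymous (2026, Theorem 5.1).

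## 6 Conclusion

Each half of the minimax theorem follows from one short calculation. In the lower bound, the logarithm comes from comparing the binomial sum $(1+r)^T$ with $1+N/H$. In the upper bound, it comes from the initial value of the Bose–Einstein potential.

The restriction $N\le d^B$ is used only to construct the action set in Section 4.4. Our argument does not determine the rate for superpolynomial $N$. Like the earlier proof, it relies on action-dependent reward laws, so it does not give the lower bound under a common additive noise.

## AI Use Statement

An AI system developed the proofs and wrote the text of this paper.
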